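# Extreme Risk-Sensitive Equilibria in Concurrent Games That Need Not Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *extreme risk-sensitive equilibrium* (XRSE), every player is an optimist or a pessimist, and accordingly maximises the best or the worst payoff that occurs with positive probability. The *constrained existence problem* asks whether some XRSE keeps these values within given bounds. For games with terminal rewards, it is known to be NP-complete when the game is turn-based, and when it is concurrent and stopping.

We prove that it is NP-complete for all finite concurrent games with terminal rewards. The model is otherwise unchanged: actions are observed, players randomise independently, and transition tables are given explicitly. The earlier upper bounds rest on finite-memory equilibria, which no longer suffice. We show that polynomially many memory states and a round counter always do.

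We also show that the problem is NP-hard with two players and a single round, and that it is solvable in polynomial time when the numbers of players and of actions are both bounded.

## 1 Introduction

Systems made of several autonomous components are commonly modelled as *concurrent stochastic games*. In each round, the players choose actions simultaneously, and their choices determine a distribution over the next vertex of a finite graph. We consider games with *terminal rewards*: the players are paid when a terminal vertex is reached, and receive zero if that never happens.

A designer usually wants an equilibrium whose payoffs meet a specification. For Nash equilibria, Ummels and Wojtczak showed that this *constrained existence problem* is undecidable, even in turn-based games [UW11]. Brice, Henzinger and Thejaswini recovered decidability by changing how the players evaluate randomness [BHT25]. Their pessimists look only at the lowest payoff of positive probability, and their optimists only at the highest. For the resulting *extreme risk-sensitive equilibria* (XRSEs), they proved the problem NP-complete in turn-based games.

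The same authors then turned to concurrent games that are *stopping*, meaning that every strategy profile terminates almost surely [BHT26]. Besides studying approximate Nash equilibria, they proved that the XRSE problem is NP-complete in that class [BHT26, Theorem 29]. They name the stopping hypothesis as a limitation of their work. It excludes every game in which the players are able to wait for one another indefinitely.

Both upper bounds show that an XRSE can be replaced by one with a small finite memory. That statement fails once concurrency and infinite plays are combined. A pessimist may be kept from deviating only by the risk that the game never ends, and maintaining this risk can require probabilities that tend to zero. Several pessimists may need to be deterred in this way at once, each under the measure induced by their own deviation, while another player requires the equilibrium itself to terminate almost surely.

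**Contributions.** We remove the stopping hypothesis from the XRSE theorem of [BHT26]. The constrained existence problem is NP-complete for all concurrent games in the model of that paper (Theorem 17), which contains both earlier NP-completeness results. Moreover, the risk measures of any XRSE in a game $\mathcal G$ with $p$ players are achieved by an XRSE that uses $p+(p^2+1)\|\mathcal G\|$ memory states and a round counter. The counter cannot be dropped.

Our certificate is a derivation in a system with two rules. One rule distributes the players' requirements among the possible next moves. The other lets a group of players meet their requirements together, by playing forever. The main work is to prove these rules complete against arbitrary strategies. We show that when the requirements of two players cannot be sent to different branches, the obstruction is a tree in a certain bipartite graph. Counting the edges of that tree yields a change of measure, which shows that the equilibrium itself runs forever with positive probability. This is what makes the second rule applicable.

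We then consider games with few players. The problem is NP-hard for two pessimists who play one deterministic round (Theorem 18). It is solvable in polynomial time when the numbers of players and of actions are both bounded (Theorem 19).

Several ingredients come from earlier work. Tracking sets of *anchored* players is the approach of [BHT25, BHT26], and we count these sets with the argument of [BHT26, Section 4.4]. Strategies with vanishing probabilities are due to the theory of two-player zero-sum games, for which we follow de Alfaro, Henzinger and Kupferman [dAHK07]. Zero-sum games played by a team without shared randomness are studied in [BHMST26a, BHMST26b], and the sufficiency of memoryless strategies for almost-sure reachability is due to [BHMST26a]. We prove the versions of these facts that we use.

**Structure of the paper.** Section 2 fixes the model. Section 3 proves the upper bound and the memory bound. Section 4 treats games with few players, and Section 5 lists remaining questions. The two lemmas on punishment are proved in the appendix.

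## 2 Preliminaries

**Tuples.** A bar indicates a *profile*, that is, a tuple indexed by players. Removing coordinate $i$ from $\bar a$ gives $\bar a_{-i}$, and replacing it by $c$ gives $(\bar a_{-i},c)$.

**Games.** We use the model of [BHT26].

**Definition 1 (Concurrent game).** A *concurrent game* $\mathcal G$ is given by:

- a finite set $V$ of vertices, an initial vertex $v_0$, and a set $T\subseteq V$ of terminal vertices;
- a set $\Pi$ of $p\ge1$ players;
- a nonempty finite set $\mathsf{Av}_i(v)$ of actions for each player $i$ and each $v\notin T$;
- a distribution $\Delta(v,\bar a)$ over $V$ for each $v\notin T$ and each $\bar a\in\mathsf{Av}(v)=\prod_i\mathsf{Av}_i(v)$;
- a payoff profile $\mu(t)$ for each $t\in T$.

We write $\mathsf{Succ}(v,\bar a)$ for the set of vertices of positive probability under $\Delta(v,\bar a)$. A *support* at $v$ is a product $S=\prod_i S_i$ of nonempty sets $S_i\subseteq \mathsf{Av}_i(v)$. Its *moves* are the pairs $(\bar a,w)$ with $\bar a\in S$ and $w\in\mathsf{Succ}(v,\bar a)$. For $c\in\mathsf{Av}_i(v)$, we put
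$$\mathsf{Succ}(v,S_{-i},c)=\bigcup_{\bar a_{-i}\in S_{-i}}\mathsf{Succ}(v,(\bar a_{-i},c)).$$

**Representation.** Probabilities and payoffs are rational. As in [BHT26], the input lists $\Delta(v,\bar a)$ for every available action profile. Its size therefore satisfies $\|\mathcal G\|\ge p+|V|+\sum_{v\notin T}|\mathsf{Av}(v)|$.

**Plays and outcomes.** A *history* from $v$ is a finite sequence of consecutive moves starting at $v$. It thus records both actions and vertices. Its last vertex is $\mathsf{last}(h)$, and its extension by a move $m$ is $hm$. A *play* is a sequence of consecutive moves that is infinite or ends in $T$. Its *outcome* is the terminal vertex reached, or the symbol $\infty$ if there is none. We set $\Omega=T\cup\{\infty\}$ and $\mu(\infty)=\bar 0$.

**Strategies.** A *strategy* of player $i$ assigns a distribution over $\mathsf{Av}_i(\mathsf{last}(h))$ to each non-terminal history $h$. The players draw their actions independently. A strategy profile $\bar\sigma$ from $v$ thus induces a measure $\mathbb P_{\bar\sigma}$ on plays. For $F\subseteq\Omega$, we write $\mathbb P_{\bar\sigma}(F)$ for the probability that the outcome is in $F$. A history is *compatible* with $\bar\sigma$ if it has positive probability. The *residual* $\bar\sigma_{\upharpoonright h}$ is the profile from $\mathsf{last}(h)$ that behaves as $\bar\sigma$ does after $h$.

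**Memory.** A *memory structure* has finitely many states, updated deterministically from the current vertex and the move taken. It prescribes a distribution to each player as a function of the state and the vertex. The profiles defined in this way are *finite-memory*, and *memoryless* if there is only one state. In a *clocked* memory structure, the distributions may also depend on the number $n$ of rounds already played.

We use the clock in only one way. Let $\eta_n=2^{-n-1}$. A player $j$ *plays $b_j$ with noise in $S_j$* if, in round $n$, they play $b_j$ with probability $1-\eta_n$ and otherwise draw uniformly from $S_j$. Note that
$$\kappa:=\prod_{n\ge0}(1-\eta_n)^p>0.$$

**Markov decision processes.** Every set of outcomes is a reachability or a safety objective. For such an objective in a finite Markov decision process (MDP), one can compute in polynomial time the vertices from which it can be met almost surely, and those from which it can be met with positive probability. A single pure memoryless strategy meets it almost surely from all vertices of the first kind [BK08, Section 10.6].

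## 3 An exact algorithm without the stopping hypothesis

### 3.1 Definitions and problem

The players are split into a set $P$ of *pessimists* and a set $O$ of *optimists*. The *risk measure* of player $i$ under $\bar\sigma$ is
$$\mathbb X_i(\bar\sigma)=\begin{cases}\min\{\mu_i(o)\mid o\in\Omega,\ \mathbb P_{\bar\sigma}(o)>0\}&\text{if } i\in P,\\ \max\{\mu_i(o)\mid o\in\Omega,\ \mathbb P_{\bar\sigma}(o)>0\}&\text{if } i\in O.\end{cases}$$
These are the essential infimum and supremum of the payoff, as in [BHT25, BHT26].

**Definition 2 (XRSE).** A profile $\bar\sigma$ from $v_0$ is an *extreme risk-sensitive equilibrium* if $\mathbb X_i(\bar\sigma_{-i},\tau_i)\le\mathbb X_i(\bar\sigma)$ for all players $i$ and all strategies $\tau_i$.

**Problem (Constrained existence of XRSEs).** The input is a game, a partition $(P,O)$ of its players, and profiles $\bar x,\bar y\in\mathbb Q^\Pi$. Decide whether some XRSE $\bar\sigma$ satisfies $\bar x\le\mathbb X(\bar\sigma)\le\bar y$.

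### 3.2 An example

The classical hide-or-run game (see [dAHK07]) shows that one cannot solve this problem by guessing a finite-memory profile.

**Example 3.** Two pessimists, a runner and a thrower, play at a single non-terminal vertex $v$. The next vertex is given by this table.

| | wait | throw |
|---|---|---|
| **hide** | $v$ | $t_1$ |
| **run** | $t_1$ | $t_0$ |

The runner receives $1$ in $t_1$. All other payoffs are $0$.

Let the runner always hide, and let the thrower throw with probability $\eta_n$ in round $n$. A strategy that runs with positive probability reaches $t_0$ with positive probability. A strategy that never runs gives the outcome $\infty$ with probability $\prod_n(1-\eta_n)>0$. This profile is therefore an XRSE with risk measures $(0,0)$.

In a finite-memory profile, the nonzero throwing probabilities are bounded away from zero. The runner can hide whenever a throw has positive probability, and run otherwise. This reaches $t_1$ almost surely. Hence no finite-memory XRSE has risk measures $(0,0)$.

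### 3.3 Safe profiles and anchored players

Until Section 3.9, we fix a profile $\bar z\in\prod_i\mu_i(\Omega)$ of intended risk measures. Define
$$L_i=\{o\in\Omega\mid\mu_i(o)\le z_i\},\qquad U_i=\{o\in\Omega\mid\mu_i(o)\ge z_i\},\qquad \Omega_{\bar z}=\bigcap_{i\in P}U_i\cap\bigcap_{i\in O}L_i.$$
Let $F_i=L_i$ for a pessimist, and $F_i=U_i$ for an optimist. We separate what must hold almost surely from what must hold with positive probability.

**Definition 4.** A profile $\bar\sigma$, from any vertex, is *safe* if $\mathbb P_{\bar\sigma}(\Omega_{\bar z})=1$ and $\mathbb P_{\bar\sigma_{-i},\tau_i}(L_i)=1$ for every optimist $i$ and every $\tau_i$.

It *anchors* an optimist $i$ if $\mathbb P_{\bar\sigma}(F_i)>0$. It *anchors* a pessimist $i$ if $\mathbb P_{\bar\sigma_{-i},\tau_i}(F_i)>0$ for every $\tau_i$.

**Lemma 5.** *A profile from $v_0$ is an XRSE with risk measures $\bar z$ if and only if it is safe and anchors every player.*

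*Proof.* The first property says that, for each $i$, we have $\mathbb X_i(\bar\sigma)\ge z_i$, and $\mathbb X_i(\bar\sigma_{-i},\tau_i)\le z_i$ for all $\tau_i$, including $\sigma_i$. Safety consists of the first inequality for pessimists and the second for optimists. Anchoring consists of the other two. ∎

### 3.4 Punishments

A profile $\bar\sigma_{-i}$ *punishes* player $i$ from $v$ if, against every $\tau_i$, the probability of $L_i$ is $1$ when $i\in O$, and is positive when $i\in P$. Let $D_i$ be the set of vertices from which $i$ can be punished.

**Lemma 6 (App. A.1).** *Let $i$ be an optimist. One memoryless profile, in which each player draws uniformly from some set of actions at each vertex, punishes $i$ from all of $D_i$. If the numbers of players and of actions are bounded, then $D_i$ is computable in polynomial time.*

**Lemma 7 (App. A.2).** *Let $i$ be a pessimist. The set $D_i$ is computable in polynomial time. One profile, depending only on the vertex and the clock, punishes $i$ from all of $D_i$, whatever the initial value of the clock.*

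An action profile $\bar a$ is *permitted* at $v$ if $\mathsf{Succ}(v,(\bar a_{-i},c))\subseteq D_i$ for every optimist $i$ and every $c\in\mathsf{Av}_i(v)$. Consider the MDP in which a single controller chooses permitted action profiles and aims for an outcome in $\Omega_{\bar z}$. The controller loses at a non-terminal vertex where nothing is permitted.

Let $W$ be the almost-sure winning set of this MDP, and let $\beta$ be a pure memoryless strategy that wins almost surely from all of $W$. Then $\beta$ never leaves $W$, and $W\cap T\subseteq\Omega_{\bar z}$.

**Lemma 8.** *Let $\bar\sigma$ be safe and let $h$ be compatible with it. Then $\bar\sigma_{\upharpoonright h}$ is safe, we have $\mathsf{last}(h)\in W$, and every action profile of positive probability after $h$ is permitted.*

*Proof.* An almost-sure event remains almost sure after conditioning on $h$. An optimist $i$ can follow $\sigma_i$ until $h$ and then adopt any strategy. Hence the residual is safe.

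Let $\bar a$ have positive probability after $h$. By playing $c$ after $h$, an optimist $i$ gives positive probability to every move $((\bar a_{-i},c),w)$, and may then continue arbitrarily. By safety, the residual of $\bar\sigma_{-i}$ after that move punishes $i$, so $w\in D_i$. Thus $\bar a$ is permitted.

This holds at all compatible histories. So $\bar\sigma_{\upharpoonright h}$ is an almost-surely winning strategy of the controller. ∎

### 3.5 Derivations

We now give rules for deriving pairs $(B,v)$, with $B\subseteq\Pi$. Such a pair is meant to express that some safe profile from $v$ anchors all players of $B$.

A support $S$ at $v$ is *admissible for $B$* if:

- its action profiles are all permitted, and its moves all lead into $W$;
- for each pessimist $i\in B$ and each $c\in\mathsf{Av}_i(v)$, the set $\mathsf{Succ}(v,S_{-i},c)$ meets $D_i$.

Given $S$, a pessimist $i\in B$ has one *demand* $(i,c)$ for each $c\in S_i$. An optimist $i\in B$ has the single demand $(i,*)$. A move $(\bar a,w)$ of $S$ *matches* the demand $(i,a_i)$ of a pessimist and the demand $(i,*)$ of an optimist. It thus matches exactly one demand of each player of $B$.

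An *assignment* $f$ maps some of the demands to moves that match them. The *label* $\Lambda_f(m)$ is the set of players who have a demand mapped to $m$. The *premises* of $f$ are the pairs $(\Lambda_f(m),w)$, one for each move $m=(\bar a,w)$ of $S$.

**Definition 9 (Derivation).** The *axioms* are the pairs $(\emptyset,v)$ with $v\in W$, and the pairs $(B,t)$ with $t\in T\cap W\cap\bigcap_{i\in B}F_i$. For $B\neq\emptyset$, there are two rules.

- **Step.** Take a non-terminal vertex $v$, a support at $v$ admissible for $B$, and an assignment defined on all demands. From its premises, conclude $(B,v)$.
- **Stay.** This rule requires $\infty\in\Omega_{\bar z}\cap\bigcap_{i\in B}F_i$. Take a set $X\subseteq V\setminus T$ and, for each $v\in X$:
  - a support $S^v$ at $v$ admissible for $B$;
  - a *base profile* $\bar b^v\in S^v$ with $\mathsf{Succ}(v,\bar b^v)\subseteq X$;
  - an assignment $f^v$ defined exactly on the demands $(i,c)$ with $i\in B\cap P$ and $c\ne b^v_i$.

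  From the premises of all the $f^v$, conclude $(B,v)$ for every $v\in X$.

A *derivation* is a finite sequence of rule applications in which each premise is an axiom or an earlier conclusion. It *derives* the axioms and its own conclusions. The *rank* of a derived pair is $0$ for an axiom, and otherwise the position of the first application that concludes it.

### 3.6 From derivations to equilibria

**Lemma 10.** *Suppose that a derivation derives $(\Pi,v_0)$. Let $\mathcal B$ consist of $\emptyset$, $\Pi$, and the sets of players in its premises and conclusions. Then a clocked memory structure with $p+|\mathcal B|$ states defines an XRSE with risk measures $\bar z$.*

*Proof.* We construct a profile $\bar\sigma^\star$ and check the conditions of Lemma 5.

**The strategy profile.** The states are $\mathsf{punish}_i$ for $i\in\Pi$ and $\mathsf{anchor}_B$ for $B\in\mathcal B$. The initial state is $\mathsf{anchor}_\Pi$. The state $\mathsf{punish}_i$ is never left. In it, the players other than $i$ follow the profile of Lemma 6 or 7, and $i$ follows any memoryless strategy.

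In state $\mathsf{anchor}_\emptyset$, the players follow $\beta$ and the state is unchanged. In state $\mathsf{anchor}_B$ with $B\ne\emptyset$, at a non-terminal vertex $v$, they use the first application that concludes $(B,v)$.

- If it is a Step with support $S$ and assignment $f$, each player $j$ draws uniformly from $S_j$. A move $m$ of $S$ leads to the state $\mathsf{anchor}_{\Lambda_f(m)}$.
- If it is a Stay, each player $j$ plays $b_j^v$ with noise in $S_j^v$. The state is unchanged if $\bar b^v$ is played. Any other move $m$ of $S^v$ leads to $\mathsf{anchor}_{\Lambda_{f^v}(m)}$.

A player $i$ *departs* by playing, in an anchor state, an action whose prescribed probability is zero. The state then becomes $\mathsf{punish}_i$. If several players depart at once, any one of them is chosen.

As long as nobody departs, the current pair $(B,v)$ is derived and its rank does not increase. The rank strictly decreases unless $B=\emptyset$ or the base profile of a Stay is played.

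**The profile is safe.** Let all players follow $\bar\sigma^\star$, except possibly one optimist $i$. Consider the plays without a departure.

- A finite one ends with an axiom, so its outcome is in $W\cap T\subseteq\Omega_{\bar z}$.
- An infinite one that avoids $\mathsf{anchor}_\emptyset$ eventually has a constant positive rank. It therefore uses a Stay, and $\infty\in\Omega_{\bar z}$.
- Those that enter $\mathsf{anchor}_\emptyset$ follow $\beta$ from a vertex of $W$. Among them, the plays with an outcome outside $\Omega_{\bar z}$ form a null set.

So, almost surely, either $i$ departs or the outcome is in $\Omega_{\bar z}$. In particular, $\mathbb P_{\bar\sigma^\star}(\Omega_{\bar z})=1$.

When $i$ departs, the actions of the others are part of a permitted profile. The next vertex is thus in $D_i$, and the outcome is then almost surely in $L_i$. Since $\Omega_{\bar z}\subseteq L_i$, the profile is safe.

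**The profile anchors every player.** We prove the following by induction on the rank of $(B,v)$: started at $v$ in state $\mathsf{anchor}_B$, with any clock value, the profile anchors each $i\in B$. At rank $0$, the vertex $v$ is a terminal of $F_i$.

For a positive rank, let $i$ use an arbitrary strategy if $i\in P$, and the prescribed one if $i\in O$. Consider a history of positive probability that ends at a pair of this rank. The set $F_i$ has positive probability in each of the following situations.

1. Player $i$ is a pessimist and departs with positive probability. By admissibility, the play enters $D_i$ in state $\mathsf{punish}_i$ with positive probability, and Lemma 7 applies.
2. The assignment is defined on $(i,*)$, or on a demand $(i,c)$ such that $i$ plays $c$ with positive probability. The assigned move then has positive probability. It leads to a pair of smaller rank whose set contains $i$, and the induction hypothesis applies.

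For a Step, one of these situations occurs in the first round.

For a Stay, consider the histories of positive probability in which only base profiles have been played. If one of them reaches a pair of smaller rank, we conclude by induction. If one of them is in situation 1 or 2, we are also done. Otherwise, after each of them, player $i$ plays the base action with probability $1$ if $i\in P$, and with probability at least $1-\eta_n$ if $i\in O$. Base profiles are then played forever with probability at least $\kappa$. This gives the outcome $\infty$, which belongs to $F_i$. ∎

### 3.7 From equilibria to derivations

**Lemma 11.** *If a safe profile from $v$ anchors all players of $B$, then $(B,v)$ is derivable.*

The proof takes up this subsection, and proceeds by induction on $|B|$. For $B=\emptyset$, Lemma 8 shows that the pair is an axiom. Now let $B\ne\emptyset$, and let $\bar\sigma$ be a profile as in the statement.

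Unless otherwise stated, histories are compatible with $\bar\sigma$. We write $S(h)$ for the support played after $h$. Moves and demands at $h$ refer to that support. A history $h$ is *$i$-good* if $\bar\sigma_{\upharpoonright h}$ anchors $i$; this corresponds to anchorability in [BHT26]. The definition immediately gives the following fact.

> (†) After a history that is not $i$-good, the set $F_i$ has probability zero under a suitable strategy of $i$ if $i\in P$, and under the residual of $\sigma_i$ if $i\in O$.

**Proposition 12.** *Let $h$ be non-terminal and $i$-good for all $i\in B$. Then $S(h)$ is admissible for $B$. Moreover, each demand of a player $i\in B$ is matched by a move $m$ such that $hm$ is $i$-good.*

*Proof.* Lemma 8 gives the first condition of admissibility. If $i$ is an optimist, then $F_i$ has positive probability after $h$, and hence after some $hm$.

Let $i$ be a pessimist, and let $c$ be any available action. Consider the moves that can occur after $h$ when $i$ plays $c$. If each of them were followed by a strategy of $i$ giving $F_i$ probability zero, these strategies could be combined, and $h$ would not be $i$-good. So, after one such move $m$, the residual of $\bar\sigma_{-i}$ punishes $i$. This move leads into $D_i$. If moreover $c\in S_i(h)$, then $hm$ is compatible and $i$-good. ∎

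#### One anchored player

Let $B=\{i\}$. Let $E$ be the event that the outcome is in $F_i$ and that every finite prefix of the play is $i$-good. Then $\mathbb P_{\bar\sigma}(E)>0$. Otherwise, following $\sigma_i$ up to the first history that is not $i$-good, and then applying (†), would give $F_i$ probability zero.

We choose a play $\pi\in E$. If $E$ contains a finite play, we take one. Otherwise, the outcome $\infty$ has positive probability and lies in $F_i$, and safety gives $\infty\in\Omega_{\bar z}$. Almost surely, whenever an action profile is played infinitely often at a vertex, all its successors are visited infinitely often. We then take $\pi\in E$ with this property.

Let $h$ be a prefix of $\pi$ that is followed by the move $(\bar a,w)$. Let $S^h$ be $S(h)$, with its $i$th component reduced to $\{a_i\}$ if $i$ is a pessimist. This support is still admissible for $\{i\}$. It has just one demand, which $(\bar a,w)$ matches. So, by Step, if $(\{i\},w)$ is derivable, then so is $(\{i\},\mathsf{last}(h))$. It therefore suffices to derive $(\{i\},u)$ for one vertex $u$ of $\pi$.

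If $\pi$ is finite, its last vertex gives an axiom. If it is infinite, let $X$ be the set of vertices that it visits infinitely often. For $u\in X$, let $\bar b^u$ be an action profile played infinitely often at $u$. Let $S^u=S^h$ for a prefix $h$ that ends in $u$ and is followed by $\bar b^u$. The rule Stay applies with empty assignments, which settles this case.

#### Several anchored players

Let $|B|\ge2$, and suppose for a contradiction that $(B,v)$ is not derivable. Call a history $h$ *hard* if it is $k$-good for all $k\in B$ and $(B,\mathsf{last}(h))$ is not derivable. The initial history is hard. A hard history cannot be terminal, since it would then give an axiom.

We shall use the following criterion.

> (‡) Suppose that $hm$ is $k$-good for all $k$ in a set $B'\subseteq B$. Then $(B',\mathsf{last}(hm))$ is derivable, unless $B'=B$ and $hm$ is hard.

For $B'\neq B$, this is the induction hypothesis, applied to the safe profile $\bar\sigma_{\upharpoonright hm}$. For $B'=B$, it is the definition of hardness.

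Fix two distinct players $i,j\in B$. To each hard history $h$ we attach a bipartite multigraph $\Gamma(h)$. Its nodes are the demands of $i$ and of $j$. Its edges are the moves $m$ such that $hm$ is hard. The edge $m$ joins the demand $d_m$ of $i$ and the demand $e_m$ of $j$ that it matches.

A node of player $k$ is *free* if it is matched by a move $m$ such that $hm$ is $k$-good but not hard. A connected component is *tight* if it is a tree and has no free node. Here two parallel edges count as a cycle. By Proposition 12, an isolated node is free, so every tight component has an edge.

**Proposition 13.** *Let $h$ be hard.*

1. *The graph $\Gamma(h)$ has a tight component.*
2. *Suppose that it has only one, and let $m_0$ be an edge of that component. Then there is an assignment, defined exactly on the demands that $m_0$ does not match, whose premises are all derivable.*

*Proof.* In a component that is not tight, we can assign a move to every node so that no edge is assigned to both of its ends. Take a spanning tree.

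- If the component has a free node, root the tree there, and give the root a move that witnesses its freeness.
- Otherwise, some edge lies outside the spanning tree. Root the tree at one end of that edge, and give that edge to the root.

In both cases, give every other node the edge to its parent. For each player $k\in B\setminus\{i,j\}$, map each demand to a matching move that leads to a $k$-good history, using Proposition 12.

If no component is tight, all demands are now assigned. Each $hm$ is good for all players in the label of $m$. When $hm$ is hard, that label omits $i$ or $j$. By (‡), all premises are derivable. Step then derives $(B,\mathsf{last}(h))$, which contradicts hardness. This proves the first statement.

For the second, treat the tight component as follows. Give $m_0$ to both of its ends, and give every other node the first edge of its path towards $m_0$. Then $m_0$ is the only edge whose label contains both $i$ and $j$. Now remove from the domain of the assignment all demands matched by $m_0$. The label of $m_0$ becomes empty, and (‡) applies to every premise. ∎

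We next study plays that keep to tight components. A play from a hard history is *trapped* if each of its moves is an edge of a tight component of the graph at the current history. Trapped plays are infinite.

For $k\in\{i,j\}$, let $N_k(h)$ be the set of nodes of $k$ in tight components of $\Gamma(h)$. It is nonempty by Proposition 13. A *$k$-selector* chooses a distribution over $N_k(h)$ at every hard history $h$. For a pessimist, this is a way of choosing actions. An optimist has only one node, and selecting it means following $\sigma_k$. Under a $k$-selector, all other players follow $\bar\sigma$.

**Proposition 14.** *Let $k\in\{i,j\}$. From every hard history and under every $k$-selector, the play is trapped with positive probability. Moreover, $\infty\in F_k$.*

*Proof.* Suppose that a move $m$ matches a node of $N_k(h)$ and is not an edge of a tight component. Then $m$ is not an edge at all, so $hm$ is not hard. Since the node is not free, $hm$ is not $k$-good.

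Let $k$ follow the selector until such a move occurs, and then apply (†). The plays that are not trapped contribute nothing to the probability of $F_k$. That probability is positive, because the starting history is $k$-good. Both statements follow. ∎

The pair $i,j$ was arbitrary, so $\infty\in\bigcap_{k\in B}F_k$. To apply Stay, we also need $\infty\in\Omega_{\bar z}$. This does not yet follow, since Proposition 14 may produce infinite plays only under deviations.

At a hard history $h$, give a node the weight $s(k,c)=\sigma_k(h)(c)$ or $s(k,*)=1$. The weights of each player's nodes sum to $1$. The probability of an edge $m=(\bar a,w)$ factorises as
$$\mathbb P_{\bar\sigma}(hm\mid h)=s(d_m)\,s(e_m)\,\rho(m),\qquad 0<\rho(m)\le\Delta(\mathsf{last}(h),\bar a)(w),$$
where $\rho(m)$ collects the transition probability and the remaining action probabilities. A selector for $i$ or $j$ replaces the factor $s(d_m)$ or $s(e_m)$, respectively, by its own probability of choosing that node.

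Let $g(h)$ be the infimum, over all $i$-selectors, of the probability that the play from $h$ is trapped. Choosing a node $d$ first, and continuing almost optimally, shows that
$$g(h)\le\sum_{m\text{ edge at }d}s(e_m)\,\rho(m)\,g(hm)\qquad\text{for every } d\in N_i(h).\tag{1}$$
The nodes $e_m$ in this sum are pairwise distinct, because $d$ lies in a tree.

We also have
$$\sup\{g(h)\mid h\text{ hard}\}=1.\tag{2}$$
Indeed, suppose that $g<1-\delta$ everywhere, for some $\delta>0$. From each hard history, some $i$-selector then takes a move outside the tight components with probability at least $\delta$, within a finite number of rounds that depends on the history. Whenever those rounds end without such a move, start again from the hard history reached. The resulting selector is trapped with probability zero, contradicting Proposition 14.

**Proposition 15.** *We have $\mathbb P_{\bar\sigma}(\infty)>0$. Consequently, $\infty\in\Omega_{\bar z}$.*

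*Proof.* We build a $j$-selector whose density with respect to $\mathbb P_{\bar\sigma}$ is bounded on trapped plays. At a hard history $h$, define
$$\varphi(e)=\min\{g(hm)\mid m\text{ edge at }e\}\quad\text{for } e\in N_j(h),\qquad Z(h)=\sum_{e\in N_j(h)}s(e)\varphi(e).$$

We claim that $Z(h)\ge g(h)$. Take a tight component, with $n_i$ nodes of $i$ and $n_j$ nodes of $j$. Let each of its nodes $e$ of player $j$ mark an edge that attains $\varphi(e)$. This marks $n_j$ distinct edges out of $n_i+n_j-1$, and leaves $n_i-1$ unmarked. So some node $d$ of player $i$ has only marked edges. Applying (1) to $d$ gives
$$g(h)\le\sum_{m\text{ edge at }d}s(e_m)\varphi(e_m)\le Z(h).$$

When $g(h)>0$, let the selector choose $e$ with probability $s(e)\varphi(e)/Z(h)$. Define it arbitrarily elsewhere. Write $\mathbb P'$ for the measure that it induces. If $g(h)>0$ and $m$ is an edge of a tight component, then
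$$\mathbb P'(hm\mid h)=\mathbb P_{\bar\sigma}(hm\mid h)\,\frac{\varphi(e_m)}{Z(h)}\le\mathbb P_{\bar\sigma}(hm\mid h)\,\frac{g(hm)}{g(h)}.$$
In particular, such an edge has probability zero under $\mathbb P'$ if $g(hm)=0$.

By (2), some hard history $h_0$ has $g(h_0)>0$. Let $h'$ extend $h_0$ by $n$ edges of tight components. Either $\mathbb P'(h'\mid h_0)=0$, or $g$ stays positive from $h_0$ to $h'$ and the ratios above telescope. Since $g\le1$, both cases give
$$\mathbb P'(h'\mid h_0)\le \mathbb P_{\bar\sigma}(h'\mid h_0)/g(h_0).$$
We sum over $h'$ and let $n$ tend to infinity. Using Proposition 14 for player $j$, we obtain
$$\mathbb P_{\bar\sigma}(\text{trapped}\mid h_0)\ \ge\ g(h_0)\,\mathbb P'(\text{trapped}\mid h_0)\ >\ 0.$$
As $h_0$ is compatible with $\bar\sigma$, the outcome $\infty$ has positive probability. It lies in $\Omega_{\bar z}$ because $\bar\sigma$ is safe. ∎

**End of the proof of Lemma 11.** It remains to find a set to which Stay applies. Choose $\theta\in[1/2,1)$ that is at least as large as every transition probability other than $1$. Let $h$ be hard, with $g(h)>\theta$. We make two observations.

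- *The graph $\Gamma(h)$ has exactly one tight component.* By (1), the nodes of $j$ in any tight component have total weight at least $g(h)>1/2$.
- *This component has an edge $m$ with $\rho(m)g(hm)\ge g(h)$.* This holds because the weights $s(e_m)$ in (1) sum to at most $1$. For that edge, $g(hm)>\theta$ and $\rho(m)>\theta$. In particular, its transition probability is $1$.

By (2), we can start at a hard history $h_0$ with $g(h_0)>\theta$, and follow such edges forever. This gives hard histories $h_{n+1}=h_nm_n$, with $m_n=(\bar b_n,u_{n+1})$, where $u_n=\mathsf{last}(h_n)$ and $\mathsf{Succ}(u_n,\bar b_n)=\{u_{n+1}\}$.

Let $X=\{u_n\mid n\ge0\}$. For each $u\in X$, pick an $n$ with $u_n=u$. Take the support $S(h_n)$, the base profile $\bar b_n$, and the assignment that Proposition 13(2) gives for the edge $m_n$.

The support is admissible for $B$ by Proposition 12, and the base profile leads into $X$. The demands not matched by $m_n$ are exactly those required by Stay, and all premises are derivable. Finally, $\infty\in\Omega_{\bar z}\cap\bigcap_{k\in B}F_k$ by Propositions 14 and 15. Hence Stay derives $(B,u_0)$, contradicting the hardness of $h_0$. ∎

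### 3.8 The size of a derivation

The counting argument of [BHT26, Section 4.4] adapts to derivations. The additional point is that the labels created by Stay contain only players who have a choice at one common vertex.

**Lemma 16.** *If $(\Pi,v_0)$ is derivable, then it has a derivation with $|\mathcal B|\le(p^2+1)\|\mathcal G\|$ and with at most $|V|\,|\mathcal B|$ applications, where $\mathcal B$ is as in Lemma 10.*

*Proof.* Unfold a derivation into a tree rooted at $(\Pi,v_0)$. Axioms are leaves. The children of any other pair are the premises of the first application that concludes it, with one child for each move. Ranks decrease along branches, so the tree is finite. The set of players of a child is included in that of its parent.

Keep only the applications used in this tree, in their original order. They form a derivation of $(\Pi,v_0)$, with at most one application for each distinct pair of the tree. It remains to count the sets of players.

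Let $C_u$ be the set of players with at least two actions at the non-terminal vertex $u$. Let $\mathcal C$ consist of $\emptyset$ and all subsets of the sets $C_u$. Since $2^{|C_u|}\le|\mathsf{Av}(u)|$, we have $|\mathcal C|\le\|\mathcal G\|$.

Every set outside $\mathcal C$ contains an inclusion-minimal set $K\notin\mathcal C$. Such a $K$ is a member of $\mathcal C$ with one player added, so there are at most $p|\mathcal C|$ of them. Fix one. At most one child of any node has a set that contains $K$:

- Under a Stay, every label of $f^u$ is included in $C_u$, so no label contains $K$.
- Under a Step at $u$, a player who belongs to the labels of two moves has two demands, and hence belongs to $C_u$. So $K$ cannot be included in the labels of two moves.

The nodes whose sets contain $K$ therefore form a path. The sets along it are nonempty and nested, so they take at most $p$ values. Altogether, $|\mathcal B|\le|\mathcal C|+p^2|\mathcal C|$. ∎

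### 3.9 Algorithm

**Theorem 17.** *The constrained existence problem of XRSEs is NP-complete for concurrent terminal-reward games with explicit transition tables, whether or not they are stopping.*

*Moreover, for every XRSE of such a game $\mathcal G$, there is an XRSE with the same risk measures that is defined by a clocked memory structure with at most $p+(p^2+1)\|\mathcal G\|$ states. Without the clock, no finite number of states suffices in general.*

*Proof.* By Lemmas 5, 10 and 11, an XRSE with risk measures $\bar z$ exists if and only if $(\Pi,v_0)$ is derivable. Lemmas 10 and 16 give the memory bound, and Example 3 shows that the clock is needed. Hardness holds already for turn-based games [BHT25], and also follows from Theorem 18 below. We prove membership in NP.

**The algorithm.**

1. Guess $\bar z\in\prod_i\mu_i(\Omega)$ with $\bar x\le\bar z\le\bar y$.
2. For each pessimist $i$, compute $D_i$ by Lemma 7.
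3. For each optimist $i$, guess the supports of a uniform memoryless profile of the other players. Compute the set $D_i'$ of vertices from which it punishes $i$.
4. Using $D_i'$ in place of $D_i$ for the optimists, compute the permitted action profiles and the set $W$.
5. Guess a derivation of $(\Pi,v_0)$ within the bounds of Lemma 16, and check it against these sets.

**Correctness.** The proof of Lemma 10 uses only one property of the sets $D_i$: the chosen profiles punish from all their vertices. It thus remains valid for the sets $D'_i$, and every accepted instance is positive. Conversely, on a positive instance, Lemma 6 gives a guess with $D_i'=D_i$ for every optimist. Lemmas 5, 11 and 16 then give a derivation that is accepted.

**Complexity.** Steps 3 and 4 are qualitative problems on MDPs of polynomial size. A rule application consists of a set of players and, for at most $|V|$ vertices, a support, possibly a base profile, and at most one move per demand. It is checked by scanning the transition tables of those vertices. The number of applications is polynomial. ∎

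## 4 Games with few players

### 4.1 Hardness

With concurrency, choosing the supports is already hard for two players.

**Theorem 18.** *The constrained existence problem of XRSEs is NP-hard for deterministic games that end after one round, have two players who are both pessimists, and have payoffs in $\{0,1,2\}$.*

*Proof.* We reduce from satisfiability. Let $\psi$ be a formula in conjunctive normal form. We may assume that it contains the clause $x\vee\neg x$ for each variable $x$. Each player chooses either a literal or a clause of $\psi$, and the game ends with the following payoffs.

- If both choose literals, both receive $0$ when the literals are complementary, and $1$ otherwise.
- If one chooses a clause $C$ and the other a literal $\ell$, the latter receives $0$. The former receives $1$ if $\ell\in C$, and $2$ otherwise.
- If both choose clauses, both receive $0$.

We ask for an XRSE with risk measures $(1,1)$.

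**If $\psi$ is satisfiable.** Let both players draw uniformly among the true literals of a satisfying valuation. Both receive $1$. A deviator who plays a literal receives at most $1$. One who plays a clause meets a literal of that clause with positive probability, and then receives $1$. So no deviation is profitable.

**If such an XRSE exists.** Neither support contains a clause, since the other player would then receive $0$ with positive probability. For the same reason, no literal in one support is complementary to a literal in the other.

Each support meets every clause, since otherwise the other player could secure $2$ by choosing that clause. In particular, the first support contains $x$ or $\neg x$ for every variable $x$, so the second cannot contain both. The second support is thus a consistent set of literals that meets every clause, and $\psi$ is satisfiable. ∎

### 4.2 The case of few actions

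**Theorem 19.** *For every constant $r$, the constrained existence problem of XRSEs is solvable in polynomial time on concurrent games with at most $r$ players, each of whom has at most $r$ actions at each vertex. The games need not be stopping.*

*Proof.* There are at most $(|T|+1)^r$ candidates for $\bar z$, and we try them all. For each, Lemmas 6 and 7 give the sets $D_i$, and hence $W$, in polynomial time. We then compute the derivable pairs by saturation, starting from the axioms. There are at most $2^r|V|$ pairs.

At each vertex, the numbers of supports and of demands are bounded, and there are $O(|V|)$ moves. All assignments can therefore be enumerated in polynomial time, which handles Step.

To handle Stay for a set $B$, first check the condition on $\infty$, and set $X=V\setminus T$. Repeatedly delete a vertex at which no support, base profile and assignment meet the conditions of the rule, for the current $X$ and the pairs derived so far. What remains is the largest set to which the rule applies. ∎

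## 5 Discussion

Allowing concurrent games to run forever does not raise the complexity of the constrained existence problem of XRSEs. It does change the strategies that are needed, and a round counter accounts for the whole difference. Our rules, like the sets $D_i$ and $W$, depend on the transition function only through its supports. The achievable risk measures are therefore independent of the values of the nonzero transition probabilities.

The polynomial bound of Lemma 16 relies on explicit transition tables, and the punishments rely on observed actions. We leave open the cases of succinct tables and of hidden actions. The subgame-perfect and value-at-risk variants suggested in [BHT26] are further natural targets. Our results do not concern the approximate problem for Nash equilibria, which is the other subject of that paper.

## References

- **[BK08]** C. Baier and J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
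- **[BHMST26a]** L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.
- **[BHMST26b]** L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee and K. S. Thejaswini. Limit-sure winning in team games without shared randomness. arXiv:2610.13569, 2026.
- **[BHT25]** L. Brice, T. A. Henzinger and K. S. Thejaswini. Finding equilibria: simpler for pessimists, simplest for optimists. arXiv:2502.05316, 2025.
- **[BHT26]** L. Brice, T. A. Henzinger and K. S. Thejaswini. Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219, 2026.
- **[dAHK07]** L. de Alfaro, T. A. Henzinger and O. Kupferman. Concurrent reachability games. *Theoretical Computer Science* 386(3):188–217, 2007.
- **[UW11]** M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science* 7(3:20), 2011.

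## A Appendix for Section 3

### A.1 Proof of Lemma 6

When $\infty\notin L_i$, the existence of a memoryless punishment is the almost-sure reachability result of [BHMST26a]. The argument below covers both cases.

For $Y\subseteq V$, a support $S_{-i}$ of the other players at $v$ is *$Y$-closed* if $\mathsf{Succ}(v,S_{-i},c)\subseteq Y$ for all $c\in\mathsf{Av}_i(v)$.

We build a set $\Phi(Y)$, starting from $T\cap L_i$ and adding vertices for as long as possible. A non-terminal vertex $v$ is added if it has a $Y$-closed support $S_{-i}$ such that one of the following holds:

- $\infty\in L_i$;
- for every $c\in\mathsf{Av}_i(v)$, the set $\mathsf{Succ}(v,S_{-i},c)$ contains a vertex already present.

The operator $\Phi$ is monotone.

**If $Y\subseteq\Phi(Y)$, then one uniform memoryless profile punishes from all of $Y$.** At each non-terminal vertex of $Y$, let the players draw uniformly from the support with which that vertex was added. The play stays in $Y$, whose terminal vertices are in $L_i$. This suffices if $\infty\in L_i$. Otherwise, in every round, the play moves to a vertex added earlier with probability bounded away from zero. It therefore terminates almost surely.

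**We have $D_i\subseteq\Phi(D_i)$.** This is clear for terminal vertices. Let $\bar\sigma_{-i}$ punish $i$ from a non-terminal vertex $v$. Consider the histories that have positive probability against some strategy of $i$. After each of them, the residual of $\bar\sigma_{-i}$ still punishes $i$. So they all end in $D_i$, and the supports played after them are $D_i$-closed. If $\infty\in L_i$, this gives $v\in\Phi(D_i)$.

Now let $\infty\notin L_i$, and suppose that $v\notin\Phi(D_i)$. Any of these histories that ends outside $\Phi(D_i)$ is non-terminal. After it, player $i$ has an action whose possible successors all lie outside $\Phi(D_i)$. Always choosing such actions gives the outcome $\infty$ with probability $1$, a contradiction.

Thus $D_i$ is the greatest fixed point of $\Phi$, and the first part applies to $Y=D_i$. If the numbers of players and of actions are bounded, then so is the number of supports at each vertex. Iterating $\Phi$ from $V$ then takes polynomial time. ∎

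### A.2 Proof of Lemma 7

We adapt the analysis of almost-sure reachability in [dAHK07], checking that the punishing players need no shared randomness.

**The computation.** Start with $D^0=T\cap L_i$. Given $D^k$, call an action $c\in\mathsf{Av}_i(v)$ *exposed* if $\mathsf{Succ}(v,\mathsf{Av}_{-i}(v),c)$ meets $D^k$. Let $X^k$ be the largest set $X\subseteq V\setminus(T\cup D^k)$ in which every vertex $v$ has a profile $\bar b^v_{-i}$ such that, for every unexposed action $c$,
$$\infty\in L_i\quad\text{and}\quad\mathsf{Succ}(v,(\bar b^v_{-i},c))\subseteq X.$$
This set is found by starting from $V\setminus(T\cup D^k)$ and deleting offending vertices one at a time. Put $D^{k+1}=D^k\cup X^k$, and stop when $X^k=\emptyset$. The final set $D$ is obtained in polynomial time.

**Player $i$ can be punished from $D$.** At $v\in X^k$, let each player $j\ne i$ play $b_j^v$ with noise in $\mathsf{Av}_j(v)$. Outside $D$, let them follow any memoryless profile. We show by induction on $k$ that this punishes $i$ from $D^k$, for every initial clock value. The case $k=0$ is immediate.

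Start in $X^k$, and fix a strategy of $i$. Consider the histories of positive probability in which the others have always played their base actions and $i$ has played only unexposed actions. These histories stay in $X^k$.

If $i$ plays an exposed action with positive probability after one of them, then $D^k$ is reached with positive probability, and the induction hypothesis applies. Otherwise, an unexposed action exists, so $\infty\in L_i$. The play then stays in $X^k$ forever with probability at least $\kappa$.

**Player $i$ cannot be punished from outside $D$.** Exposure now refers to $D$. Every non-terminal vertex $v\notin D$ has an unexposed action, since otherwise the set $\{v\}$ would qualify in the last iteration. Let $i$ draw uniformly among the unexposed actions. Whatever the others do, the play avoids $D$, and hence avoids $T\cap L_i$. If $\infty\notin L_i$, then $L_i$ has probability zero.

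Suppose that $\infty\in L_i$. The last iteration deleted all vertices of $V\setminus(T\cup D)$, say in the order $u_1,\dots,u_\ell$. So, at $u_q$, for every action profile of the others, some unexposed action has a successor outside $\{u_q,\dots,u_\ell\}$. That successor is not in $D$, so it is terminal or has a smaller index.

In each round, the play therefore terminates or lowers its index with probability bounded away from zero. It terminates almost surely, and $L_i$ again has probability zero. Hence $D=D_i$. ∎
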